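\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\biboptions{numbers,sort&compress}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Optimal preconditioners without a sector condition for a class of nonsymmetric multilevel Toeplitz M-matrices with application to non-local evolutionary equations}
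\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a nonsymmetric multilevel Toeplitz matrix is preconditioned by its symmetric part, or by a Tau approximation of that part, the known convergence bounds depend on the angle of a sector containing the values of the generating function. They are lost when the skew-symmetric part dominates. We remove this dependence for diagonally dominant $p$-level Toeplitz M-matrices whose symmetric part has entries that decay monotonically on each level. For every such matrix of order $n$ we construct a preconditioner that is set up and applied in $\mathcal{O}(n\log n)$ operations. It acts diagonally in a redundant tight frame built from sine and Fourier transforms. In the inner product defined by a shift of the symmetric part, the preconditioned generalized minimal residual method converges at a rate that depends on $p$ alone. As an application, we treat constant-coefficient time-space fractional advection-diffusion equations on a box, discretized by the L1, shifted Gr\"unwald and upwind formulas. We obtain a parallel-in-time solver whose rate is independent of the step sizes, of the orders $\alpha\in(0,1]$ and $\beta_i\in[1,2]$, and of the diffusion and advection coefficients. The results are theoretical: the constants are large and grow with $p$.
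\end{abstract}
\end{frontmatter}

\section{Introduction}

Much recent work on nonsymmetric multilevel Toeplitz systems takes the symmetric part of the matrix as its model preconditioner. Following the symmetrization method of \cite{PW}, Pestana \cite{Pestana} proposed this choice for the minimal residual method. Huang, Hon, Chou and Lei \cite{HHCL} then showed that it can be used directly with the generalized minimal residual (GMRES) method. For the matrix $T_n[f]$ generated by $f$, they proved the convergence factor
\begin{equation}\label{eq:eps}
\frac{\epsilon}{\sqrt{1+\epsilon^2}},\qquad \epsilon=\operatorname{ess\,sup}\frac{|\im f|}{\re f}.
\end{equation}
The symmetric part is often spectrally equivalent to a Tau matrix \cite{HLNS}, and this leads to fast mesh-independent solvers for fractional equations \cite{HHCL,LHNS,LiHon}.

These results need $f$ to take its values in a fixed sector of the right half-plane. For a Caputo derivative of order $\alpha$ one has $\epsilon=\tan(\alpha\pi/2)$, and for a one-sided Riemann--Liouville derivative of order $\beta$ one has $\epsilon\ge|\tan(\beta\pi/2)|$. The bounds therefore degenerate as an order approaches one, and the iteration counts reported in \cite{HHCL} grow in the same regime. For the heat equation, and for advection combined with diffusion of order $\beta>1$, the constant $\epsilon$ is infinite. This raises the question of whether an optimal preconditioner needs a sector condition at all.

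We show that it does not for a class of matrices that contains the standard monotone discretizations of these equations. The class consists of diagonally dominant $p$-level Toeplitz M-matrices whose symmetric part has monotonically decaying entries (Assumption~\ref{ass}). The matrices may be dense, need not be Kronecker sums, and may be strongly nonsymmetric on all levels at once. For a matrix of order $n$ in this class we construct a preconditioner with cost $\mathcal{O}(n\log n)$. GMRES, run in the inner product of a shift of the symmetric part, then converges at a rate that depends only on $p$ (Theorem~\ref{thm:main}). The theorem also allows one further Kronecker summand with positive semidefinite Hermitian part, and perturbations that are controlled by the symmetric part. For fractional advection-diffusion with constant coefficients on a box, discretized by the L1, shifted Gr\"unwald and upwind formulas, a single rate covers all step sizes, orders and P\'eclet numbers (Theorem~\ref{thm:pde}). The heat equation and pure transport are included.

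A Tau or circulant preconditioner has the form $P^{-1}=W^*\Lambda^{-1}W$, with $W$ unitary and $\Lambda$ diagonal. We keep this form, but let $W$ be a tall isometry with $\mathcal{O}(n)$ rows. On each level, $W$ splits the sine coefficients into overlapping bands. A band is long where transport dominates dissipation and short elsewhere. Each band is moved to a coarser grid, on which the cell P\'eclet number is of order one or less, and is embedded there in a circulant system. The same choice of bands controls both the approximation error and the total size of the coarse grids.

The closest results that avoid a sector condition do so on the time level. Lin, Dong and Hon \cite{LDH} keep the triangular temporal matrix and use a Tau approximation of a symmetric spatial matrix. The recent block $\alpha$-circulant theory of Lin, Li and Hon \cite{LLH} allows nonsymmetric spatial matrices, but its preconditioner requires the solution of shifted spatial systems. In our setting these are again dense nonsymmetric multilevel Toeplitz systems. Semicirculant and fundamental solution preconditioners have been studied for local equations with dominant first-order terms \cite{HO,BS}. The directed Laplacian solver of Cohen et al.\ \cite{Cohen} handles general diagonally dominant matrices in time almost linear in the number of nonzero entries, which can be $n^2$ here. We are not aware of an earlier $\mathcal{O}(n\log n)$ preconditioner with a proved rate that is uniform over our class.

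Several ingredients are borrowed. Our equivalence of nonsymmetric matrices is a version, with arbitrary constants, of the approximation notion in \cite{Cohen}. Compressions of inverse circulant matrices were used as preconditioners in \cite{ChanNg,HN}. Lemma~\ref{lem:inter} plays the role of the fictitious space lemma \cite{Nep}, and Lemma~\ref{lem:tensor} rests on the Poisson formula of dilation theory \cite{NF}.

Section~\ref{sec:prelim} defines the class of matrices and collects the tools. Section~\ref{sec:frame} constructs the preconditioner, and Section~\ref{sec:pde} describes the application. The convergence results are proved in Section~\ref{sec:main}. Section~\ref{sec:concl} discusses their limits.

\section{Preliminary}\label{sec:prelim}

For a square matrix $X$ put $\HH(X)=(X+X^*)/2$. We call $X$ \emph{accretive} if $\HH(X)\succeq0$ and \emph{strictly accretive} if $\HH(X)\succ0$. For accretive $X$ we write $\|u\|_X^2=\re(u^*Xu)$. Vectors are complex, $X+z$ means $X+zI$, and $X\boxplus Y=X\otimes I+I\otimes Y$ is the Kronecker sum. An isometry is a matrix $V$ with $V^*V=I$.

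The notation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, constants are absolute in one-level statements and depend only on $p$ in multilevel statements.

\subsection{A class of multilevel Toeplitz matrices}

Let $n=n_1\cdots n_p$ with all $n_i\ge2$. We consider a real $p$-level Toeplitz matrix
\[
T=T_n[f]=[t_{j-l}]_{j,l},\qquad f(\theta)=\sum_{k\in\mathbb{Z}^p}t_ke^{\ii\langle k,\theta\rangle},
\]
where $j,l\in\prod_i\{1,\dots,n_i\}$. We set $t_k=0$ unless $|k_i|<n_i$ for all $i$. The entries may depend on the sizes in any way.

\begin{assumption}\label{ass}
Put $c_k=-t_k$ for $k\ne0$, $c_0=0$, and $\rho_0=\sum_kt_k$.
\begin{itemize}
\item[\bf(i)] $c_k\ge0$ for all $k$, and $\rho_0\ge0$.
\item[\bf(ii)] The numbers $s_k=c_k+c_{-k}$ satisfy $s_k\ge s_{k'}$ whenever $k\neq0$ and $k'$ is obtained by moving one coordinate of $k$ one step further from zero (in either direction if that coordinate is zero).
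\item[\bf(iii)] For each $i$ there is a $k$ with $k_i\ne0$ and $c_k\ne0$.
\end{itemize}
\end{assumption}

Condition (iii) only excludes levels along which the system decouples. We have
\begin{equation}\label{eq:levy}
f(\theta)=\rho_0+\sum_kc_k\bigl(1-e^{\ii\langle k,\theta\rangle}\bigr),
\end{equation}
so $\re f$ is nonnegative and not identically zero, and $T$ is strictly accretive. The assumption is preserved under sums, positive multiples, transposition and Kronecker sums. An example that is not a Kronecker sum for $p\ge2$ is $c_k=(1+\vartheta_k)\|k\|_2^{-p-\beta}$, where $\beta>0$, $|\vartheta_k|\le1$ and $\vartheta_{-k}=-\vartheta_k$.

\subsection{Sine transforms and circulant embeddings}

For an integer $L\ge2$ let
\[
S_L=\sqrt{\tfrac2L}\,\bigl[\sin\tfrac{\pi jk}{L}\bigr]_{j,k=1}^{L-1},\qquad
F_L=\tfrac1{\sqrt{2L}}\bigl[e^{\ii\pi kj/L}\bigr]_{-L<k\le L,\ j\in\mathbb{Z}_{2L}} .
\]
The matrix $S_L$ is symmetric and orthogonal, and $F_L$ is unitary. Let $E_L$ be the isometry that extends a vector indexed by $\{1,\dots,L-1\}$ by zero to the ring $\mathbb{Z}_{2L}$. For a function $\lambda$ on the integers $-L<k\le L$ define
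\[
C_L[\lambda]=F_L^*\diag(\lambda(k))F_L,\qquad X_L[\lambda]=E_L^*C_L[\lambda]E_L .
\]
The first matrix is circulant and the second is Toeplitz. The cyclic shift $(\Pi y)_j=y_{j-1}$ corresponds to $\lambda(k)=e^{\ii\pi k/L}$. We shall use Hilbert's inequality \cite[Theorem 315]{HLP},
\begin{equation}\label{eq:hilbert}
\sum_{k,l\ge1}\frac{|x_k||y_l|}{k+l}\le\pi\|x\|_2\|y\|_2 .
\end{equation}

\subsection{Equivalence of accretive matrices}

\begin{definition}
For accretive matrices $X,Y$ of the same order, $X\sim_KY$ means that
\[
|u^*(X-Y)u|\le K\|u\|_X\|u\|_Y\quad\text{for all }u .
\]
We write $X\sim Y$ if this holds with $K\lesssim1$.
\end{definition}

For Hermitian matrices this is spectral equivalence. In general it also requires the skew-Hermitian parts to agree up to the size of the Hermitian parts.

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[\bf(i)] If $X\sim_KY$, then $\|u\|_Y\le(1+K)\|u\|_X$ and
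\[
|y^*(X-Y)u|\le2K(1+K)\|u\|_X\|y\|_X\quad\text{for all }u,y .
\]
\item[\bf(ii)] $X\sim Y$ if and only if $\|u\|_X\asymp\|u\|_Y$ and $|u^*(X-Y)u|\lesssim\|u\|_X^2$. In particular, $\sim$ is transitive.
\item[\bf(iii)] The relation $\sim_K$ is preserved, with the same $K$, by sums, integrals, direct sums, the maps $X\mapsto V^*XV$, and the maps $X\mapsto X\otimes H$ with $H\succeq0$.
\end{itemize}
\end{lemma}
\begin{proof}
Taking real parts gives $\bigl|\|u\|_X^2-\|u\|_Y^2\bigr|\le K\|u\|_X\|u\|_Y$, which implies the first inequality of (i). The second follows by polarization, and (ii) follows from (i). In (iii), sums, integrals and direct sums are handled by the Cauchy--Schwarz inequality, and $V^*XV$ by the definition. For $X\otimes H$, diagonalize $H$.
\end{proof}

\begin{lemma}\label{lem:inter}
Let $X,Y$ be strictly accretive, let $V$ be an isometry, and let $\re z\ge0$. Suppose that
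\[
|y^*(YV-VX)u|\le K\|u\|_{X+z}\|y\|_{Y+z}
\]
for all $u$ and all $y$ such that $(Y+z)^*y$ lies in the range of $V$. Then
\[
V^*(Y+z)^{-1}V\sim_K(X+z)^{-1}.
\]
\end{lemma}
\begin{proof}
Given $g$, take $u=(X+z)^{-1}g$ and $y=((Y+z)^*)^{-1}Vg$. Then
\[
y^*(YV-VX)u=g^*(X+z)^{-1}g-g^*V^*(Y+z)^{-1}Vg .
\]
The real parts of the two terms on the right are $\|u\|_{X+z}^2$ and $\|y\|_{Y+z}^2$.
\end{proof}

With $V=I$, Lemmas~\ref{lem:rules} and \ref{lem:inter} show that for strictly accretive matrices
\begin{equation}\label{eq:inv}
X\sim Y\quad\Longrightarrow\quad(X+z)^{-1}\sim(Y+z)^{-1}\quad\text{uniformly for }\re z\ge0 .
\end{equation}
The next lemma allows us to treat one level at a time.

\begin{lemma}\label{lem:tensor}
Let $X,Y$ be strictly accretive, and suppose that $V^*(Y+z)^{-1}V\sim_K(X+z)^{-1}$ for all $z\in\ii\mathbb{R}$. Then, for every accretive matrix $Z$,
\[
(V\otimes I)^*(Y\boxplus Z)^{-1}(V\otimes I)\sim_K(X\boxplus Z)^{-1}.
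\]
\end{lemma}
\begin{proof}
By continuity we may assume that $Z$ is strictly accretive. Put $U(t)=e^{-tZ}$ for $t\ge0$ and $U(t)=e^{tZ^*}$ for $t<0$. Then $\int U(t)e^{\ii st}\dd t=2\HH((Z-\ii s)^{-1})$, which is positive definite and is $\mathcal{O}(s^{-2})$ as $|s|\to\infty$. Insert the Fourier inversion formula for $U$ into $(X\boxplus Z)^{-1}=\int_0^\infty e^{-tX}\otimes e^{-tZ}\dd t$. This gives
\[
(X\boxplus Z)^{-1}=\frac1\pi\int_{\mathbb{R}}(X+\ii s)^{-1}\otimes\HH\bigl((Z-\ii s)^{-1}\bigr)\dd s .
\]
The same formula holds for $Y$, and Lemma~\ref{lem:rules}(iii) applies.
\end{proof}

Our tool for GMRES is a standard resolvent argument; see \cite{Nev}.

\begin{lemma}\label{lem:runge}
For each $C\ge1$ there is a real polynomial $\mathsf{p}$ with $\mathsf{p}(0)=1$ and the following property. If, in some operator norm, $\|G\|\le C$ and $\|(G+t)^{-1}\|\le C$ for all $t\ge0$, then $\|\mathsf{p}(G)\|\le1/2$.
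\end{lemma}
\begin{proof}
Let $\Sigma=\{z:|z|\le C+1,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2C)\}$. By the Neumann series, $\|(z-G)^{-1}\|\le2C$ outside the interior of $\Sigma$. Cauchy's formula then gives $\|\mathsf{p}(G)\|\le\pi^{-1}C|\partial\Sigma|\max_\Sigma|\mathsf{p}|$. The complement of $\Sigma$ is connected and contains $0$. By Runge's theorem, $1/z$ is a uniform limit on $\Sigma$ of polynomials $\mathsf{q}$, which can be taken real by symmetry. Choose $\mathsf{p}(z)=1-z\mathsf{q}(z)$ with $\mathsf{q}$ close enough to $1/z$.
\end{proof}

\section{Frame preconditioner for multilevel Toeplitz systems}\label{sec:frame}

We first note that the symmetric part is not an optimal preconditioner on our class. The dependence on $\epsilon$ in \eqref{eq:eps} is thus more than a weakness of the estimate.

\begin{remark}\label{rem:fail}
Let $T=T_n[1-e^{\ii\theta}]$ and $H=\HH(T)$. If $\zeta^{n+1}=1$ and $\zeta\neq1$, then $(\zeta^j-1)_{j=1}^n$ is an eigenvector of $H^{-1}T$ with eigenvalue $2/(1-\zeta)$. Hence the normal matrix $H^{-1/2}TH^{-1/2}$ has the eigenvalues $1+\ii\cot(\pi l/(n+1))$, $1\le l\le n$. Take an initial residual whose components along its orthonormal eigenvectors have equal modulus. Fix $k$ and let $n\to\infty$. The $k$-th GMRES polynomials have bounded coefficients, and every limit $\mathsf{p}$ of them satisfies $\mathsf{p}(0)=1$ and $\int|\mathsf{p}(1+\ii y)|^2(1+y^2)^{-1}\dd y\le\pi$. This forces $\mathsf{p}=1$. By Fatou's lemma, the relative residual after $k$ steps tends to one.
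\end{remark}

\subsection{The construction for one level}\label{sec:one}

The data for one level are an integer $M\ge3$, a nonzero positive measure $\mu$ with finitely many atoms, and a number $\rho$. We require
\begin{equation}\label{eq:data}
\operatorname{supp}\mu\subset\{x:\pi/M\le|x|\le\pi\},\qquad\rho\ge\Bigl|\int x\dd\mu\Bigr| .
\end{equation}
Put $\psi(s)=s/(1+s)$ and $q(t)=t^2/(1+t^2)$. Define even functions $w,b$ on $\mathbb{R}$ by
\[
w(\xi)=\rho+\int q(\xi x)\dd\mu,\qquad b(\xi)=\int\frac{x}{1+\xi^2x^2}\dd\mu ,
\]
so that
\begin{equation}\label{eq:wb}
\rho+\int\psi(-\ii\xi x)\dd\mu=w(\xi)-\ii\xi b(\xi).
\end{equation}
They measure dissipation and drift at frequency $\xi$, and are smooth versions of the truncated moments used by Pruitt \cite{Pruitt}. For $\xi>0$ let
\[
\nu(\xi)=\frac{w(\xi)}{\xi^2},\qquad a(\xi)=|b(\xi)|+\frac{w(\xi)}{\xi},\qquad\delta(\xi)=\frac{w(\xi)}{\xi a(\xi)}\in(0,1].
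\]
The ratio $\delta$ is small where the symbol \eqref{eq:wb} is close in angle to the imaginary axis.

\begin{lemma}\label{lem:calc}
On $(0,\infty)$, $w$ is nondecreasing and $\nu$ is nonincreasing. Almost everywhere,
\begin{equation}\label{eq:der}
|b'|\le\nu,\qquad|a'|\le2\nu,\qquad|\delta'|\le3\nu/a .
\end{equation}
For $\xi\ge1$,
\begin{equation}\label{eq:size}
|b(\xi)|\le M\nu(\xi)/\pi,\qquad a(\xi)\le(1+\pi)w(\xi).
\end{equation}
For $0<l\le k$,
\begin{equation}\label{eq:int}
\int_l^k\nu\dd\xi\le4\Bigl(1-\frac lk\Bigr)\frac{\sqrt{w(k)w(l)}}{l}.
\end{equation}
\end{lemma}
\begin{proof}
The monotonicity is clear, and it gives $|(w/\xi)'|\le\nu$. Since $2|\xi x|\le1+\xi^2x^2$, we have $|b'|\le\int x^2(1+\xi^2x^2)^{-1}\dd\mu\le\nu$. This proves \eqref{eq:der}.

The first bound in \eqref{eq:size} follows from $|x|\le Mx^2/\pi$. Next, $|b(1)-\int x\dd\mu|\le\pi(w(1)-\rho)$, so $|b(1)|\le\pi w(1)$ by \eqref{eq:data}. Also $\int_1^\xi\nu\le w(\xi)(1-1/\xi)$. Together with $|b'|\le\nu$, these give the second bound.

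On $[l,k]$ we have $\nu(\xi)\le\min\{\nu(l),w(k)/\xi^2\}$. The integral of this minimum over $(0,\infty)$ is $2\sqrt{w(k)w(l)}/l$, which proves \eqref{eq:int} for $k\ge2l$. For $k<2l$, use $\int_l^k\nu\le(k-l)\nu(l)$.
\end{proof}

We now choose the bands. Let $\sigma$ be a continuous piecewise linear function on $[1,M]$ with
\begin{equation}\label{eq:sigma}
\sigma(1)=0,\qquad100\,\nu/a\le\sigma'\le200\,\nu/a .
\end{equation}
To be specific, use a grid of width $1/12$, and on each cell take $100\sqrt2$ times the value of $\nu/a$ at its left endpoint as the slope. This satisfies \eqref{eq:sigma} because $|(\log(\nu/a))'|\le4$ on $[1,M]$ and $e^{1/3}<\sqrt2$. By \eqref{eq:der},
\begin{equation}\label{eq:slow}
|(\log a)'|\le\sigma'/50,\qquad|\delta'|\le3\sigma'/100 .
\end{equation}
For $m=0,1,\dots,\lceil\sigma(M)\rceil$ define
\begin{align*}
\mathcal{I}_m&=[\xi_m^-,\xi_m^+]=\{\xi\in[1,M]:|\sigma(\xi)-m|\le1\},\\
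\varphi_m(\xi)&=\cos\tfrac\pi2(\sigma(\xi)-m)\ \text{ on }\mathcal{I}_m,\qquad\varphi_m=0\ \text{ elsewhere},\\
L_m&=\min\bigl\{M,\lceil a(\xi_m^+)/\nu(\xi_m^+)\rceil\bigr\},\\
v_m(\xi)&=w(\xi)+w(\xi_m^-)+\nu(\xi_m^+)\xi^2 .
\end{align*}
Then $\sum_m\varphi_m^2=1$ on $[1,M]$. Moreover $v_m\ge w$ everywhere, and $v_m\le3w$ on $\mathcal{I}_m$. By \eqref{eq:size} we have $\xi\le a/\nu\le\xi+M/\pi$, and hence
\begin{equation}\label{eq:Lm}
1<\xi_m^+\le L_m\le M,\qquad\frac12\le\frac{L_m\nu(\xi_m^+)}{a(\xi_m^+)}\le2 .
\end{equation}

For an integer $L\ge2$ and an even function $v$, put
\[
\lambda_{L,v}(k)=v(k)-\ii kb(k)\quad(|k|<L),\qquad\lambda_{L,v}(L)=v(L).
\]
The matrix $C_L[\lambda_{L,v}]$ is real. Write $\lambda_m=\lambda_{L_m,v_m}$. Let $V_m:\mathbb{C}^{M-1}\to\mathbb{C}^{L_m-1}$ be given by $(V_mu)_k=\varphi_m(k)u_k$. The one-level transform, the diagonal matrix and the Toeplitz matrix that they model are
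\begin{equation}\label{eq:W}
\begin{gathered}
Wu=\bigl(F_{L_m}E_{L_m}S_{L_m}V_mS_Mu\bigr)_m,\\
\Lambda=\bigoplus_m\diag\bigl(\lambda_m(k)\bigr)_{-L_m<k\le L_m},\qquad X=X_M[\lambda_{M,w}].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cost}
The matrix $W$ is an isometry with $\mathcal{O}(M)$ rows, and $\Lambda$ is strictly accretive. Products with $W$ and $W^*$ cost $\mathcal{O}(M\log M)$ operations. If $\mu$ has $\mathcal{O}(\log M)$ atoms, the setup has the same cost.
\end{lemma}
\begin{proof}
If $1\le k<M$ and $\varphi_m(k)\ne0$, then $k<\xi_m^+\le L_m$. Hence $\sum_mV_m^*V_m=I$, and $W$ is an isometry. Also $\re\lambda_m\ge w(\xi_m^-)>0$.

Suppose that $m+2\le\sigma(M)$. On $[\xi_m^+,\xi_{m+1}^+]$ the function $\sigma$ increases by one. By \eqref{eq:sigma}, \eqref{eq:slow} and the monotonicity of $\nu$, its slope there is at most $200e^{1/50}\nu(\xi_m^+)/a(\xi_m^+)$. So \eqref{eq:Lm} gives $L_m\le410(\xi_{m+1}^+-\xi_m^+)$. At most three other values of $m$ remain. Therefore $\sum_mL_m\le413M$, which bounds the number of rows and the cost of the fast transforms. The setup needs $\mathcal{O}(M)$ evaluations of $w$ and $b$.
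\end{proof}

\subsection{The multilevel preconditioner}

Let $T$ satisfy Assumption~\ref{ass}. For each level $i$ put $M_i=n_i+1$. Group the indices $k$ with $k_i\ne0$ and $c_k>0$ according to the sign of $k_i$ and the value of $\lfloor\log_2|k_i|\rfloor$. Each group contributes one atom to a measure $\mu_i$. Its mass is $\sum c_k$ and its position is $\pi\bar k/M_i$, where $\bar k=\sum c_kk_i/\sum c_k$ and the sums run over the group. Set
\[
\gamma_i=\frac{\pi}{M_i}\Bigl|\sum_kk_it_k\Bigr|=\Bigl|\int x\dd\mu_i\Bigr|,\qquad\gamma=\sum_{i=1}^p\gamma_i,\qquad\rho_i=\frac{\rho_0}p+\gamma_i .
\]
The data $(M_i,\mu_i,\rho_i)$ satisfy \eqref{eq:data}. Denote the resulting objects by $w_i$, $b_i$, $W_i$, $\Lambda_i$ and $X_i$.

We allow one further level, given by an arbitrary accretive matrix $Z$ of order $N$. The choice $N=1$, $Z=0$ gives the Toeplitz system itself. Put
\begin{equation}\label{eq:A0}
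A_0=T\boxplus Z,\qquad Q=\HH(A_0)+\gamma I .
\end{equation}
With $\mathcal{W}=W_1\otimes\cdots\otimes W_p\otimes I_N$, the preconditioner $P$ is defined by
\begin{equation}\label{eq:P}
P^{-1}=\mathcal{W}^*\bigl(\Lambda_1\boxplus\cdots\boxplus\Lambda_p\boxplus Z\bigr)^{-1}\mathcal{W}.
\end{equation}
The right-hand side is strictly accretive, hence invertible. It is real if $Z$ is real.

The measures $\mu_i$ are computed in $\mathcal{O}(n)$ operations, so by Lemma~\ref{lem:cost} the setup costs $\mathcal{O}(n\log n)$. A product with $P^{-1}$ costs $\mathcal{O}(Nn\log n)$ operations and $\mathcal{O}(n)$ independent solves with scalar shifts of $Z$. For $N=1$ these solves are divisions. If $Z$ is triangular Toeplitz, each costs $\mathcal{O}(N\log N)$ operations \cite{CM}.

\section{Applications to non-local evolutionary partial differential equations}\label{sec:pde}

On a box in $\mathbb{R}^d$, consider the equation
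\begin{equation}\label{eq:pde}
\partial_t^\alpha u+\sum_{i=1}^d\mathsf{v}_i\frac{\partial u}{\partial x_i}
=\sum_{i=1}^d\Bigl(k_{i,+}\frac{\partial^{\beta_i}u}{\partial_+x_i^{\beta_i}}+k_{i,-}\frac{\partial^{\beta_i}u}{\partial_-x_i^{\beta_i}}\Bigr)+\mathsf{f},
\end{equation}
with an initial value and with $u=0$ outside the box. The time derivative is of Caputo type, and the space derivatives on the right are of Riemann--Liouville type. The parameters are constants with
\begin{equation}\label{eq:param}
\begin{gathered}
0<\alpha\le1,\qquad1\le\beta_i\le2,\qquad k_{i,\pm}\ge0,\qquad\mathsf{v}_i\in\mathbb{R},\\
k_{i,+}+k_{i,-}+|\mathsf{v}_i|>0 .
\end{gathered}
\end{equation}

\subsection{Temporal and spatial discretization}

Take $N\ge2$ time steps of length $\Delta t$. The L1 scheme \cite{LinXu} gives the lower triangular Toeplitz matrix $B$ with first column
\[
\frac{1}{\Gamma(2-\alpha)\Delta t^{\alpha}}\,(\ell_0,\ell_1-\ell_0,\dots,\ell_{N-1}-\ell_{N-2})^\top,
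\]
where $\ell_0=1$ and $\ell_j=(j+1)^{1-\alpha}-j^{1-\alpha}$ for $j\ge1$. For $\alpha=1$ this is the backward Euler scheme.

In direction $i$ take $n_i\ge2$ interior points with spacing $h_i$. Let $g_k=(-1)^k\binom{\beta}{k}$ for $k\ge0$ and $g_k=0$ for $k<0$, and put $G^{(\beta)}=-[g_{j-l+1}]_{j,l}$. The shifted Gr\"unwald formula \cite{MT} and upwind differences give the matrices
\[
G_i=h_i^{-\beta_i}\bigl(k_{i,+}G^{(\beta_i)}+k_{i,-}(G^{(\beta_i)})^\top\bigr)+h_i^{-1}|\mathsf{v}_i|\,U_i
\]
of order $n_i$. Here $U_i=(G^{(1)})^\top$ if $\mathsf{v}_i\ge0$, and $U_i=G^{(1)}$ otherwise.

\subsection{All-at-once system}

With $J=n_1\cdots n_d$, the all-at-once matrix of \eqref{eq:pde} has order $NJ$ and equals
\begin{equation}\label{eq:aao}
A=G_1\boxplus\cdots\boxplus G_d\boxplus B .
\end{equation}

\begin{lemma}\label{lem:pde}
For all step sizes and all parameters in \eqref{eq:param}, the matrix \eqref{eq:aao} satisfies Assumption~\ref{ass} with $p=d+1$.
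\end{lemma}
\begin{proof}
It is enough to check $B$ and $G^{(\beta)}$. The sequence $(\ell_j)$ is nonnegative, nonincreasing and convex, and $\ell_1<\ell_0$. So the numbers $\ell_{k-1}-\ell_k$ are nonnegative and nonincreasing, and the first column of $B$ has a nonnegative sum.

For $1\le\beta\le2$ we have $g_0=1$, $g_1=-\beta$, $g_2\ge g_3\ge\cdots\ge0$ and $\sum_{k\ge0}g_k=0$. Thus $G^{(\beta)}$ satisfies (i). It has $s_1=g_0+g_2>0$ and $s_k=g_{k+1}$ for $2\le k<n_i$, which gives (ii) and (iii).
\end{proof}

The preconditioner \eqref{eq:P} can therefore be used with time as one of the Toeplitz levels and with $Z=0$ of order one. It then consists of sine transforms, Fourier transforms and diagonal scalings, and involves no time stepping.

\section{Main results}\label{sec:main}

We analyze one level first, then combine the levels, and finally turn to GMRES.

\subsection{Analysis of the one-level preconditioner}

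We use the notation of Section~\ref{sec:one}. Toeplitz matrices are known to become Cauchy-like under trigonometric transforms \cite{GKO}. The following lemma shows that, up to equivalence, the skew-symmetric parts on all our grids are sections of a single Cauchy-like matrix. Let $\Gamma_L=[\Gamma_{kl}]_{k,l=1}^{L-1}$ be the skew-symmetric matrix with
\[
\Gamma_{kl}=\frac2\pi\,\frac{kl\,(b(k)+b(l))}{k^2-l^2}\quad(k+l\text{ odd}),\qquad\Gamma_{kl}=0\quad(k+l\text{ even}).
\]

\begin{lemma}\label{lem:sine}
Let $(L,v)$ be $(M,w)$ or one of the pairs $(L_m,v_m)$. Put $D_v=\diag(v(k))_{k=1}^{L-1}$. Then
\begin{equation}\label{eq:bbound}
l\,|b(l)|\lesssim\sqrt{v(l)v(L)}\qquad(1\le l\le L),
\end{equation}
and $S_LX_L[\lambda_{L,v}]S_L\sim D_v+\Gamma_L$.
\end{lemma}
\begin{proof}
We first claim that $L|b(L)|\le3v(L)$. For $(M,w)$ this follows from \eqref{eq:size}. For $(L_m,v_m)$, \eqref{eq:der} and \eqref{eq:Lm} give
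\[
|b(L_m)|\le a(\xi_m^+)+L_m\nu(\xi_m^+)\le3L_m\nu(\xi_m^+),
\]
which proves the claim. By \eqref{eq:der} and \eqref{eq:int}, $|b(l)|\le3v(L)/L+4\sqrt{v(l)v(L)}/l$. Since $\sqrt{v(\xi)}/\xi$ is nonincreasing, \eqref{eq:bbound} follows. In the rest of the proof we drop the subscript $L$ from $S_L$ and $E_L$.

\emph{Hermitian part.} This is $E^*C_L[v]E$. The matrix $C_L[v]$ is positive semidefinite and preserves the odd and the even vectors on $\mathbb{Z}_{2L}$. Keeping only the odd part of $Eu$ gives $E^*C_L[v]E\succeq\frac12SD_vS$.

For the upper bound, write $v(\xi)=\phi(\xi^2)$. The function $\phi(t)$ is a nonnegative combination of $1$, $t$ and the functions $1-(1+x^2t)^{-1}$. For $H\succeq0$ we have $E^*(I+H)^{-1}E\succeq(I+E^*HE)^{-1}$, and therefore $E^*\phi(H)E\preceq\phi(E^*HE)$. Take $H=(L/\pi)^2(2I-\Pi-\Pi^*)$. Its eigenvalues are $\tau_k=(2L/\pi)^2\sin^2(\pi k/2L)$, which lie in $[4k^2/\pi^2,k^2]$. Also $E^*HE=S\diag(\tau_k)_{k=1}^{L-1}S$. Since $\phi$ is nonnegative, nondecreasing and concave,
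\[
E^*C_L[v]E\preceq\tfrac{\pi^2}4E^*\phi(H)E\preceq\tfrac{\pi^2}4\phi(E^*HE)\preceq\tfrac{\pi^2}4SD_vS .
\]

\emph{Skew-symmetric part.} The real skew-symmetric circulant $\mathcal{K}=C_L[\lambda_{L,v}-v]$ interchanges odd and even vectors. For $1\le l<L$ it maps $(\sin(\pi jl/L))_j$ to $lb(l)(\cos(\pi jl/L))_j$. Split the columns of $ES$ into odd and even parts. The sum $\sum_{j=1}^{L-1}\sin(\pi jr/L)$ is $\cot(\pi r/2L)$ for odd $r$ and zero for even $r$. It follows that the $(k,l)$ entry of $SE^*\mathcal{K}ES$ vanishes for even $k+l$. For odd $k+l$, with $y_k=\pi k/2L$, it equals
\begin{multline*}
\frac{lb(l)}{2L}\bigl(\cot(y_l+y_k)-\cot(y_l-y_k)\bigr)\\
-\frac{kb(k)}{2L}\bigl(\cot(y_k+y_l)-\cot(y_k-y_l)\bigr).
\end{multline*}
Replacing $\cot y$ by $1/y$ turns this expression into $\Gamma_{kl}$.

Let $R(y)=\cot y-1/y$. For $|s|<\pi/2$ and $0<t<\pi$, the partial fraction expansion of the cotangent gives
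\[
|R(t)-R(s)|\le\sum_{j\ne0}\frac{|t-s|}{|t-j\pi|\,|s-j\pi|}\lesssim\frac{|t-s|}{\pi-t}.
\]
Hence the entry differs from $\Gamma_{kl}$ by at most a constant times
\[
\frac{kl\,(|b(k)|+|b(l)|)}{L(2L-k-l)}\lesssim\frac{\sqrt{v(k)v(l)}}{(L-k)+(L-l)} .
\]
Here we used \eqref{eq:bbound} and $\sqrt{v(L)}/L\le\sqrt{v(k)}/k$, together with the same bounds for $k$ and $l$ interchanged. By \eqref{eq:hilbert}, $|u^*(SE^*\mathcal{K}ES-\Gamma_L)u|\lesssim u^*D_vu$. Now apply Lemma~\ref{lem:rules}(ii).
\end{proof}

In particular, $X$ is strictly accretive. The next lemma shows that the bands can be decoupled, even though $\Gamma_M$ may be much larger than $D_w$.

\begin{lemma}\label{lem:split}
Let $Vu=(V_mu)_m$, $\hat X=D_w+\Gamma_M$ and $Y=\bigoplus_m(D_{v_m}+\Gamma_{L_m})$. Then $V^*(Y+z)^{-1}V\sim(\hat X+z)^{-1}$ uniformly for $\re z\ge0$.
\end{lemma}
\begin{proof}
Put $\Phi(\xi)=(\varphi_m(\xi))_m$. Let $1\le l<k<M$ and $t=\min\{1,\sigma(k)-\sigma(l)\}$. As a function of $\sigma$, the unit vector $\Phi$ moves with speed $\pi/2$. So $\|\Phi(k)-\Phi(l)\|_2\le2t$. On the other hand, by \eqref{eq:sigma} and \eqref{eq:slow},
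\[
\int_l^k\nu\dd\xi\ge\frac1{200}\int_l^ka\,\sigma'\dd\xi\gtrsim t\max\{a(k),a(l)\}.
\]
Since $|b|\le a$, these bounds and \eqref{eq:int} give
\begin{equation}\label{eq:comm}
|\Gamma_{kl}|\,\|\Phi(k)-\Phi(l)\|_2\lesssim\frac{kl}{k^2-l^2}\int_l^k\nu\dd\xi\le\frac{4\sqrt{w(k)w(l)}}{k+l}.
\end{equation}
The two outer expressions are symmetric in $k$ and $l$.

Recall that $\varphi_m(l)=0$ for $L_m\le l<M$. For $1\le k<L_m$, the component $(m,k)$ of $(YV-V\hat X)u$ is therefore
\[
\bigl(v_m(k)-w(k)\bigr)\varphi_m(k)u_k+\sum_{l=1}^{M-1}\Gamma_{kl}\bigl(\varphi_m(l)-\varphi_m(k)\bigr)u_l .
\]
Given $y=(y_{m,k})$, put $\eta_k^2=\sum_{m:L_m>k}|y_{m,k}|^2$. Then $\sum_kw(k)\eta_k^2\le\|y\|_Y^2$. We use $0\le v_m-w\le2w$ on $\mathcal{I}_m$, the Cauchy--Schwarz inequality in $m$, \eqref{eq:comm} and \eqref{eq:hilbert} to obtain
\begin{align*}
|y^*(YV-V\hat X)u|&\lesssim\sum_kw(k)\eta_k|u_k|+\sum_{k,l}\frac{\sqrt{w(k)}\,\eta_k\sqrt{w(l)}\,|u_l|}{k+l}\\
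&\lesssim\|u\|_{\hat X}\|y\|_Y .
\end{align*}
Adding $z$ can only increase the two norms, so Lemma~\ref{lem:inter} applies.
\end{proof}

It remains to replace the Toeplitz matrix of each band by its circulant. We call a strictly accretive circulant $C$ of order $2L$ \emph{transparent} if
\[
E_L^*(C+z)^{-1}E_L\sim(E_L^*CE_L+z)^{-1}\quad\text{uniformly for }\re z\ge0 .
\]
Positive multiples of $I$ are transparent. By Lemma~\ref{lem:rules} and \eqref{eq:inv}, a circulant that is equivalent to a transparent one is transparent.

\begin{lemma}\label{lem:flux}
With either choice of sign, let
\[
C=\varrho I+\kappa(I-\Pi^{\pm1})+\sum_{0<|k|\le L}\kappa'_k(I-\Pi^k),
\]
where $\varrho,\kappa>0$ and $\kappa'_k\ge0$. If $\sum_k|k|\kappa'_k\le\kappa/4$ and $\kappa\lesssim L\varrho$, then $C$ is transparent.
\end{lemma}
\begin{proof}
Absorb the term with $\kappa$ and write $C=\varrho I+\sum_k\kappa_k(I-\Pi^k)$, so that $\sum_k|k|\kappa_k\le5\kappa/4$. Let $\mathcal{E}=\{L,\dots,2L\}$ be the complement of $\{1,\dots,L-1\}$ in $\mathbb{Z}_{2L}$. We claim that
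\begin{equation}\label{eq:max}
(C+z)y=0\ \text{ on }\mathcal{E}\quad\Longrightarrow\quad\kappa\max_{j\in\mathcal{E}}|y_j|^2\lesssim\|y\|_{C+z}^2 .
\end{equation}

Normalize $\|y\|_{C+z}=1$ and put $e_j=|y_j|^2$. Define the flux through the edge $(j,j+1)$ and the dissipation at $j$ by
\begin{align*}
\mathcal{F}_j&=\sum_{k>0}\kappa_k\sum_{i=j-k+1}^{j}e_i-\sum_{k<0}\kappa_k\sum_{i=j+1}^{j+|k|}e_i,\\
d_j&=2(\varrho+\re z)e_j+\sum_k\kappa_k|y_j-y_{j-k}|^2 .
\end{align*}
The identity
\begin{equation}\label{eq:energy}
2\re\bigl(y_j^*(y_j-y_{j-k})\bigr)=|y_j|^2-|y_{j-k}|^2+|y_j-y_{j-k}|^2
\end{equation}
gives $2\re\bigl(y_j^*((C+z)y)_j\bigr)=\mathcal{F}_j-\mathcal{F}_{j-1}+d_j$. Summing over the ring shows that $\sum_jd_j=2$. The left-hand side vanishes on $\mathcal{E}$, so any two of $\mathcal{F}_{L-1},\dots,\mathcal{F}_{2L}$ differ by at most $2$. Moreover
\[
\sum_j|\mathcal{F}_j|\le\tfrac54\kappa\|y\|_2^2\le\frac{5\kappa}{4\varrho}\lesssim L .
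\]
Hence $|\mathcal{F}_j|\lesssim1$ for $L-1\le j\le2L$.

Let $j_0$ maximize $e_j$ over $\mathcal{E}$. Take $j=j_0$ if the sign in $C$ is positive and $j=j_0-1$ otherwise. The term with $\kappa$ contributes $\pm\kappa e_{j_0}$ to $\mathcal{F}_j$. Every other term has the form $\pm\kappa'_ke_i$, where the arc from $i$ to $i+k$ contains $j_0$. This arc has at most $L+1$ points and $\mathcal{E}$ has $L+1$ points, so at least one end of the arc lies in $\mathcal{E}$. Thus $e_i\le2e_{j_0}+2|y_{i+k}-y_i|^2$. There are $|k|$ such terms for each $k$, and we get
\[
\kappa e_{j_0}\le|\mathcal{F}_j|+2e_{j_0}\sum_k|k|\kappa'_k+2\sum_id_i\le|\mathcal{F}_j|+\tfrac12\kappa e_{j_0}+4 .
\]
This proves \eqref{eq:max}.

Now apply Lemma~\ref{lem:inter} to the matrices $C_0=E_L^*CE_L$ and $C$, with $V=E_L$. The relevant vectors $y$ satisfy $(C+z)^*y=0$ on $\mathcal{E}$. Since $C^*$ has the same form as $C$, they obey the bound in \eqref{eq:max}. With $\tilde u=E_Lu$,
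\[
y^*(CE_L-E_LC_0)u=\sum_k\kappa_k\sum_{j\in\mathcal{E}}y_j^*(\tilde u_j-\tilde u_{j-k}).
\]
The inner sum has at most $|k|$ nonzero terms. By the Cauchy--Schwarz inequality, the modulus of the whole sum is at most
\[
\max_{\mathcal{E}}|y_j|\Bigl(\sum_k|k|\kappa_k\Bigr)^{1/2}\Bigl(\sum_k\kappa_k\|\tilde u-\Pi^k\tilde u\|_2^2\Bigr)^{1/2}\lesssim\|y\|_{C+z}\|u\|_{C_0}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:band}
Each circulant $C_{L_m}[\lambda_m]$ is transparent, with an absolute constant.
\end{lemma}
\begin{proof}
Drop the index $m$, and write $a_+=a(\xi^+)$, $\nu_+=\nu(\xi^+)$ and $w_-=w(\xi^-)$.

\emph{Case 1: $\delta\ge0.01$ throughout $\mathcal{I}$.} Then $1/\xi=\nu/(\delta a)\le\sigma'$ on $\mathcal{I}$, so $\xi^+\le e^2\xi^-$. By \eqref{eq:Lm}, $L\le2\xi^+/\delta(\xi^+)\lesssim\xi^-$. Hence $v(k)\asymp w_-$ for $|k|\le L$, and \eqref{eq:bbound} gives $|kb(k)|\lesssim w_-$. Thus $C_L[\lambda]\sim w_-I$.

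\emph{Case 2: $\delta<0.01$ somewhere in $\mathcal{I}$.} By \eqref{eq:slow}, $\delta(\xi^+)\le0.07$, which means $\xi^+\nu_+\le0.07a_+$. Split $\mu=\mu^{\rm s}+\mu^{\rm m}+\mu^{\rm l}$ into its restrictions to the sets
\[
|x|\le1/\xi^+,\qquad1/\xi^+<|x|\le1/\xi^-,\qquad|x|>1/\xi^- .
\]
Put $b_0=\int x\dd\mu^{\rm s}$ and $t=\xi^+|x|$. Then
\[
|b_0-b(\xi^+)|\le\int\frac{|x|\,t}{1+t^2}\dd\mu\le\xi^+\nu_+ ,
\]
so $0.86a_+\le|b_0|\le a_+$. The function $t/(1+t^2)+\arctan t-\pi/4$ is increasing and equals $1/2$ at $t=1$. Using also \eqref{eq:sigma} and \eqref{eq:slow}, we find
\begin{align*}
\frac12\int|x|\dd\mu^{\rm m}&\le\int|x|\Bigl(\frac{t}{1+t^2}+\arctan t-\arctan(\xi^-|x|)\Bigr)\dd\mu^{\rm m}\\
&\le\xi^+\nu_++\int_{\mathcal{I}}\nu\dd\xi\le(0.07+0.02e^{0.04})a_+<0.1a_+ .
\end{align*}
Together with \eqref{eq:size} and \eqref{eq:slow}, this gives
\begin{equation}\label{eq:moment}
\int|x|\dd\mu^{\rm m}\le|b_0|/4,\qquad|b_0|\lesssim a(\xi^-)\lesssim w_- .
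\end{equation}

Let $h=\pi/L$ and $\Delta_\pm(k)=(1-e^{\pm\ii hk})/h$. Define
\[
\tilde\lambda(k)=w_-+|b_0|\Delta_{\sgn b_0}(k)+\int\psi\bigl(|x|\Delta_{\sgn x}(k)\bigr)\dd\mu^{\rm m}.
\]
For $r=|x|/h$ and $|\zeta|=1$ we have
\[
\psi(r(1-\zeta))=\sum_{j\ge1}\frac{r^j}{(1+r)^{j+1}}(1-\zeta^j),\qquad\sum_{j\ge1}\frac{jr^j}{(1+r)^{j+1}}=r .
\]
Reducing a shift modulo $2L$ to the range $(-L,L]$ does not increase its modulus. So \eqref{eq:moment} shows that $C_L[\tilde\lambda]$ satisfies the hypotheses of Lemma~\ref{lem:flux}, with $\varrho=w_-$ and $\kappa=|b_0|/h$.

It remains to show that $\tilde\lambda(k)\sim\lambda(k)$ for $-L<k\le L$. In this range,
\[
|\Delta_\pm|\asymp|k|,\qquad\re\Delta_\pm=h|\Delta_\pm|^2/2,\qquad|\Delta_\pm\pm\ii k|\le hk^2/2 .
\]
We compare $\tilde\lambda$ with \eqref{eq:wb} on the three parts of $\mu$.

For $\mu^{\rm s}$ we have $\int x^2\dd\mu^{\rm s}\le2\nu_+$ and $|\psi(-\ii kx)+\ii kx|\le k^2x^2$. Also $|b_0|h\asymp\nu_+$ by \eqref{eq:Lm}. Hence
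\[
\re\bigl(|b_0|\Delta_{\sgn b_0}\bigr)\asymp\nu_+k^2,\qquad
\Bigl||b_0|\Delta_{\sgn b_0}-\int\psi(-\ii kx)\dd\mu^{\rm s}\Bigr|\lesssim\nu_+k^2 .
\]

On the support of $\mu^{\rm m}$ we have $h\le\pi/\xi^+\le\pi|x|$. The number $s=|x|\Delta_{\sgn x}$ therefore satisfies $|s|\asymp|kx|$ and $0\le\re s\lesssim|s|^2$. So
\begin{gather*}
\re\psi(s)=\frac{\re s+|s|^2}{|1+s|^2}\asymp q(kx),\\
|\psi(s)-\psi(-\ii kx)|=\frac{|s+\ii kx|}{|1+s|\,|1-\ii kx|}\lesssim q(kx).
\end{gather*}

For $\mu^{\rm l}$ we use $|\psi(-\ii kx)|\le1$ and $\rho+\mu^{\rm l}(\mathbb{R})\le2w_-$.

Adding the three parts gives
\[
\re\tilde\lambda(k)\asymp w_-+\nu_+k^2+\int q(kx)\dd\mu^{\rm m}\asymp v(k)
\]
and $|\tilde\lambda(k)-w(k)+\ii kb(k)|\lesssim v(k)$. Finally, $|\lambda(k)-w(k)+\ii kb(k)|\lesssim v(k)$, where \eqref{eq:bbound} is used for $k=L$. Since $\re\lambda=v$, we conclude that $C_L[\lambda]\sim C_L[\tilde\lambda]$.
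\end{proof}

We can now state the one-level result.

\begin{theorem}\label{thm:one}
There is an absolute constant $K_1$ such that, for all data satisfying \eqref{eq:data}, the matrices in \eqref{eq:W} obey
\[
W^*(\Lambda+z)^{-1}W\sim_{K_1}(X+z)^{-1}\qquad(\re z\ge0).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:band} and \ref{lem:sine} and by \eqref{eq:inv},
\[
S_{L_m}E_{L_m}^*\bigl(C_{L_m}[\lambda_m]+z\bigr)^{-1}E_{L_m}S_{L_m}\sim(D_{v_m}+\Gamma_{L_m}+z)^{-1}
\]
for every $m$. Take the direct sum over $m$, which does not change the constant, and compress by $VS_M$. Then apply Lemma~\ref{lem:split}, followed by Lemma~\ref{lem:sine} and \eqref{eq:inv} for the pair $(M,w)$. This gives
\begin{align*}
W^*(\Lambda+z)^{-1}W&\sim S_MV^*(Y+z)^{-1}VS_M\\
&\sim S_M(\hat X+z)^{-1}S_M\sim(X+z)^{-1}.\qedhere
\end{align*}
\end{proof}

\subsection{Analysis of the multilevel preconditioner}

The next lemma is the only place where Assumption~\ref{ass}(ii) is used. Its lower bound for $\re f$ is a lattice analogue of a known estimate for unimodal L\'evy processes \cite{BGR}.

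\begin{lemma}\label{lem:sep}
Under Assumption~\ref{ass}, $T+\gamma I\sim X_1\boxplus\cdots\boxplus X_p$.
\end{lemma}
\begin{proof}
Both matrices are compressions by $\bigotimes_iE_{M_i}$ of matrices diagonalized by $\bigotimes_iF_{M_i}$. The respective eigenvalues are $f(\theta)+\gamma$ and $\sum_i\lambda_{M_i,w_i}(l_i)$, where $-M_i<l_i\le M_i$ and $\theta_i=\pi l_i/M_i$. It suffices to show that these numbers are equivalent. Put
\[
\hat w=\rho_0+\gamma+\sum_i\sum_kc_k\,q(k_i\theta_i).
\]
Within a group, $k_i/\bar k\in[1/2,2]$. Hence $\sum_iw_i(l_i)\asymp\hat w$.

We next bound the difference of the eigenvalues. We have
\[
\Bigl|1-e^{\ii\langle k,\theta\rangle}-\sum_i\psi(-\ii k_i\theta_i)\Bigr|\lesssim\sum_iq(k_i\theta_i).
\]
This follows from Taylor's formula if all $|k_i\theta_i|\le1$, and from boundedness otherwise. The same two cases give, for each group on level $i$,
\[
\Bigl|\sum c_k\bigl(\psi(-\ii k_i\theta_i)-\psi(-\ii\bar k\theta_i)\bigr)\Bigr|\lesssim\sum c_k\,q(k_i\theta_i),
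\]
because the linear terms cancel. The imaginary part omitted at $l_i=M_i$ is at most $w_i(M_i)$, by \eqref{eq:size}. By \eqref{eq:levy} and \eqref{eq:wb}, the two eigenvalues differ by $\mathcal{O}(\hat w)$.

It remains to prove $\re f+\gamma\gtrsim\hat w$. For an integer $r\ge2$ and $|t|\le\pi$, let $D_r=|\sum_{j=0}^{r-1}e^{\ii jt}|$. If $r|t|\le\pi$, then
\[
r-D_r\ge\frac{r^2-D_r^2}{2r}=\frac1{2r}\sum_{j,j'=0}^{r-1}\bigl(1-\cos(j-j')t\bigr)\gtrsim r^3t^2 .
\]
Otherwise $D_r\le1/\sin(\pi/2r)\le r/\sqrt2$. In both cases $r-D_r\gtrsim r\,q(rt)$. So, for every finite interval $\mathcal{J}$ of integers containing $0$ and every real $t'$,
\begin{equation}\label{eq:dir}
\sum_{j\in\mathcal{J}}\bigl(1-\cos(jt+t')\bigr)\gtrsim\sum_{j\in\mathcal{J}}q(jt).
\end{equation}
Now $\re f=\rho_0+\frac12\sum_ks_k(1-\cos\langle k,\theta\rangle)$. The value of $s_0$ is irrelevant here, and we reset it to $\max_ks_k$. By Assumption~\ref{ass}(ii), the restriction of $s$ to a lattice line in direction $i$ is a nonnegative combination of indicators of intervals containing $k_i=0$. Summing \eqref{eq:dir} over these intervals and lines gives $\re f-\rho_0\gtrsim\sum_kc_kq(k_i\theta_i)$. Averaging over $i$ gives the required bound.
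\end{proof}

\begin{theorem}\label{thm:equiv}
Let $T$ satisfy Assumption~\ref{ass}, and let $Z$ be accretive. Then the matrices in \eqref{eq:A0} and \eqref{eq:P} satisfy $P\sim A_0+\gamma I$, with a constant that depends only on $p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sep}, Lemma~\ref{lem:rules} and \eqref{eq:inv},
\[
(A_0+\gamma I)^{-1}\sim(X_1\boxplus\cdots\boxplus X_p\boxplus Z)^{-1}.
\]
The Kronecker sum of all summands other than $X_1$ is accretive. By Theorem~\ref{thm:one} and Lemma~\ref{lem:tensor}, we obtain an equivalent matrix if we replace $X_1$ by $\Lambda_1$ and compress the inverse by $W_1$ on the first level. Repeat this for $X_2,\dots,X_p$; by Lemma~\ref{lem:rules}(iii), the earlier compressions preserve equivalence. After $p$ steps we reach $P^{-1}$. Now invert, using \eqref{eq:inv}.
\end{proof}

\subsection{Convergence analysis of GMRES}

The shift $\gamma I$ need not be bounded by a constant times $\HH(A_0)$. It is, however, controlled by the mean drift of $T$, as a linear multiplier shows.

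\begin{lemma}\label{lem:mult}
There is a real diagonal matrix $D$ with $\|D\|_2\lesssim1$ such that, for all $u$,
\[
\|Du\|_{A_0}\lesssim\|u\|_{A_0},\qquad\gamma\|u\|_2^2\lesssim|(Du)^*A_0u|+\|u\|_{A_0}^2 .
\]
\end{lemma}
\begin{proof}
Regard $u$ as a $\mathbb{C}^N$-valued function on $\mathbb{Z}^p$ that vanishes outside the index box. Let $(Du)_j=\chi(j)u_j$, where
\[
\chi(j)=\sum_{i=1}^p\sgn\Bigl(\sum_kk_it_k\Bigr)\frac{\pi j_i}{M_i}.
\]
Then $-\sum_kc_k\chi(k)=\gamma$. Put
\[
d_j=2\rho_0|u_j|^2+2\re(u_j^*Zu_j)+\sum_kc_k|u_j-u_{j-k}|^2\ge0 .
\]
We have $|\chi(j)|\le2\pi p$ wherever $d_j\ne0$. By \eqref{eq:energy} and the linearity of $\chi$,
\[
2\|u\|_{A_0}^2=\sum_jd_j,\qquad2\re\bigl((Du)^*A_0u\bigr)=\gamma\|u\|_2^2+\sum_j\chi(j)d_j .
\]
This proves the second estimate.

For the first, note that
\[
|\chi(j)u_j-\chi(j-k)u_{j-k}|\le|\chi(j)|\,|u_j-u_{j-k}|+|\chi(k)|\,|u_{j-k}| .
\]
For $c_k\ne0$ put $r=\lceil\min_iM_i/|k_i|\rceil$, so that $|\chi(k)|\le2\pi p/r$. The function $u$ and its translate by $rk$ have disjoint supports. Telescoping gives $\|u\|_2\le r\|u-u_{\cdot-k}\|_2$, and hence $|\chi(k)|\,\|u\|_2\le2\pi p\|u-u_{\cdot-k}\|_2$. Squaring and summing with the weights $c_k$ bounds the difference terms in $\|Du\|_{A_0}^2$. The terms with $\rho_0$ and $Z$ are bounded because $\chi$ is bounded on the box.
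\end{proof}

This brings us to the main theorem. GMRES in the inner product of $Q$ is ordinary GMRES for the matrix $Q^{1/2}P^{-1}AQ^{-1/2}$. It can be implemented using only products with $Q$.

\begin{theorem}\label{thm:main}
Let $T$ satisfy Assumption~\ref{ass}, let $Z$ be accretive, and let $A_0$, $Q$, $P$ be given by \eqref{eq:A0} and \eqref{eq:P}. Let $A$ be any accretive matrix with $A\sim_KA_0$, for instance $A=A_0$ with $K=0$. Then there are an integer $k_0$ and a constant $C$, depending only on $p$ and $K$, with the following property.

Apply GMRES in the inner product of $Q$ to $P^{-1}A\mathbf{u}=P^{-1}\mathbf{f}$, from any initial guess, either without restarts or with restart length at least $k_0$. With $\omega=2^{-1/(2k_0)}$, the iterates $\mathbf{u}_k$ and the residuals $\mathbf{r}_k=P^{-1}(\mathbf{f}-A\mathbf{u}_k)$ satisfy
\[
\|\mathbf{r}_k\|_Q\le2\omega^k\|\mathbf{r}_0\|_Q,\qquad\|\mathbf{u}-\mathbf{u}_k\|_Q\le C\omega^k\|\mathbf{u}-\mathbf{u}_0\|_Q .
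\]
Non-restarted GMRES in the Euclidean inner product satisfies
\[
\|\mathbf{r}_k\|_2\le2\omega^k\lambda_{\min}(Q)^{-1/2}\|\mathbf{r}_0\|_Q .
\]
\end{theorem}
\begin{proof}
In this proof the constants depend on $p$ and $K$. For $0\le s\le1$ put $A(s)=(1-s)A+sP$. By Theorem~\ref{thm:equiv} and Lemma~\ref{lem:rules}, $A(s)\sim A_0+s\gamma$ uniformly in $s$. In particular,
\begin{equation}\label{eq:coer}
\|u\|_{A_0+s\gamma}^2\lesssim\re\bigl(u^*A(s)u\bigr)\le\|u\|_Q\|A(s)u\|_{Q^{-1}} .
\end{equation}
Let $D$ be as in Lemma~\ref{lem:mult}. It is bounded in the norms of $A_0+s\gamma$ and of $Q$. By Lemma~\ref{lem:rules}(i), $|(Du)^*(A(s)-A_0)u|\lesssim\|u\|_{A_0+s\gamma}^2$. Thus Lemma~\ref{lem:mult} and \eqref{eq:coer} give
\[
\gamma\|u\|_2^2\lesssim|(Du)^*A(s)u|+\|u\|_{A_0+s\gamma}^2\lesssim\|u\|_Q\|A(s)u\|_{Q^{-1}} .
\]
Adding this to \eqref{eq:coer}, we obtain
\begin{equation}\label{eq:infsup}
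\|u\|_Q\lesssim\|A(s)u\|_{Q^{-1}}\qquad(0\le s\le1).
\end{equation}
Since $P-A=(P-A_0-\gamma I)+\gamma I+(A_0-A)$, Lemma~\ref{lem:rules}(i) also gives
\begin{equation}\label{eq:diff}
\|(P-A)u\|_{Q^{-1}}\lesssim\|u\|_Q .
\end{equation}

Let $G=P^{-1}A$. For $t\ge0$ and $s=t/(1+t)$,
\begin{align*}
G&=I-A(1)^{-1}(P-A),\\
(G+t)^{-1}&=(1-s)I+(1-s)^2A(s)^{-1}(P-A).
\end{align*}
By \eqref{eq:infsup} and \eqref{eq:diff}, these matrices are uniformly bounded in the operator norm induced by $\|\cdot\|_Q$. Lemma~\ref{lem:runge} provides a polynomial $\mathsf{p}$ with $\mathsf{p}(0)=1$ such that $\mathsf{p}(G)$ has norm at most $1/2$. Its degree $k_0$ depends only on $p$ and $K$.

By the minimization property of GMRES, $j$ steps without a restart reduce the residual by at least the factor $2^{-\lfloor j/k_0\rfloor}$. For a full cycle of length $j\ge k_0$ we have $\lfloor j/k_0\rfloor\ge j/(2k_0)$, and an incomplete last cycle loses at most a factor $2$. This proves the residual bound. The error bound follows because $\mathbf{r}_k=G(\mathbf{u}-\mathbf{u}_k)$ and both $G$ and $G^{-1}$ are bounded. For the Euclidean inner product, compare the residual with $\mathsf{p}(G)^{\lfloor k/k_0\rfloor}\mathbf{r}_0$, as in \cite[Lemma 3.4]{HHCL}.
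\end{proof}

For the equation of Section~\ref{sec:pde} we obtain the following result.

\begin{theorem}\label{thm:pde}
Let $A$ be the all-at-once matrix \eqref{eq:aao}. Build $P$ and $Q$ from $T=A$, with $Z=0$ of order one. Then the bounds of Theorem~\ref{thm:main} hold with $k_0$, $C$ and $\omega$ depending only on $d$. They are uniform over all step sizes and all parameters in \eqref{eq:param}. For $0<\mathrm{tol}\le1/2$, restarted GMRES reduces the error in the norm of $Q$ by the factor $\mathrm{tol}$ in
\[
\mathcal{O}\bigl(NJ\log(NJ)\log(1/\mathrm{tol})\bigr)
\]
arithmetic operations, including the setup.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pde} and Theorem~\ref{thm:main} with $K=0$ and restart length $k_0$. The matrices $A$ and $Q$ are multilevel Toeplitz. Products with them and with $P^{-1}$ therefore cost $\mathcal{O}(NJ\log(NJ))$ operations.
\end{proof}

\begin{remark}
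The freedom in $A$ and $Z$ covers further problems. First, add the term $\nabla\cdot(\mathsf{c}(x,t)\nabla u)$ to the right-hand side of \eqref{eq:pde}, where $0<\check{\mathsf{c}}\le\mathsf{c}\le K\check{\mathsf{c}}$. Its standard symmetric difference matrix lies between $\check{\mathsf{c}}$ and $K\check{\mathsf{c}}$ times the matrix of $-\Delta$. By Lemma~\ref{lem:rules}(iii), the all-at-once matrix is equivalent, with constant $K$, to the one with $\mathsf{c}=\check{\mathsf{c}}$. The rate then depends only on $d$ and the contrast $K$, however small $\check{\mathsf{c}}$ is. Second, one may take $T=G_1\boxplus\cdots\boxplus G_d$ and let $Z$ be any accretive lower triangular Toeplitz matrix. An example is the second-order convolution quadrature generated by $(\frac32-2e^{\ii\phi}+\frac12e^{2\ii\phi})^\alpha/\Delta t^\alpha$. The rate again depends only on $d$, and the cost per step remains $\mathcal{O}(NJ\log(NJ))$.
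\end{remark}

\section{Conclusions}\label{sec:concl}

For the multilevel Toeplitz M-matrices of Assumption~\ref{ass}, optimal preconditioning needs no sector condition. With a tight frame of bounded redundancy in place of an orthogonal transform, one obtains an $\mathcal{O}(n\log n)$ preconditioner whose GMRES rate, in the norm of $Q$, depends only on the number of levels. For the discretization of Section~\ref{sec:pde}, this gives one parallel-in-time method for subdiffusion, diffusion and transport, with a rate that is uniform across these regimes.

The result has two limitations. First, the constants were chosen to keep the proofs short. The bound on the redundancy in Lemma~\ref{lem:cost} is several hundred per level, and we report no numerical experiments. The theorems bound the complexity in exact arithmetic; they do not show that the method is faster than Tau preconditioning at practical sizes. Second, uniformity is proved only for matrices that are uniformly equivalent to one of the form \eqref{eq:A0}. We do not claim it for central differences at large cell P\'eclet numbers, for weighted and shifted Gr\"unwald formulas as $\beta_i\to1$, or for variable velocity fields.

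\begin{thebibliography}{99}

\bibitem{BGR} K.~Bogdan, T.~Grzywny, M.~Ryznar, Density and tails of unimodal convolution semigroups, J. Funct. Anal. 266 (2014) 3543--3571.

\bibitem{BS} H.~Brand\'en, P.~Sundqvist, Preconditioners based on fundamental solutions, BIT 45 (2005) 481--494.

\bibitem{ChanNg} R.~H. Chan, K.-P. Ng, Toeplitz preconditioners for Hermitian Toeplitz systems, Linear Algebra Appl. 190 (1993) 181--208.

\bibitem{Cohen} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, A.~Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, in: Proc. STOC 2017; arXiv:1611.00755.

\bibitem{CM} D.~Commenges, M.~Monsion, Fast inversion of triangular Toeplitz matrices, IEEE Trans. Automat. Control 29 (1984) 250--251.

\bibitem{GKO} I.~Gohberg, T.~Kailath, V.~Olshevsky, Fast Gaussian elimination with partial pivoting for matrices with displacement structure, Math. Comp. 64 (1995) 1557--1576.

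\bibitem{HN} M.~Hanke, J.~G. Nagy, Toeplitz approximate inverse preconditioner for banded Toeplitz matrices, Numer. Algorithms 7 (1994) 183--199.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, G.~P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

\bibitem{HO} S.~Holmgren, K.~Otto, Semicirculant preconditioners for first-order partial differential equations, SIAM J. Sci. Comput. 15 (1994) 385--407.

\bibitem{HLNS} X.~Huang, X.-L. Lin, M.~K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371, 2021.

\bibitem{HHCL} Y.-Y. Huang, S.~Y. Hon, L.-K. Chou, S.-L. Lei, Optimal preconditioners for nonsymmetric multilevel Toeplitz systems with application to solving non-local evolutionary partial differential equations, arXiv:2409.15770, 2024.

\bibitem{LiHon} C.~Li, S.~Hon, Multilevel Tau preconditioners for symmetrized multilevel Toeplitz systems with applications to solving space fractional diffusion equations, arXiv:2407.19386, 2024.

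\bibitem{LDH} X.-L. Lin, J.~Dong, S.~Hon, A single-sided all-at-once preconditioning for linear system from a non-local evolutionary equation with weakly singular kernels, arXiv:2404.13974, 2024.

\bibitem{LHNS} X.-L. Lin, X.~Huang, M.~K. Ng, H.-W. Sun, A $\tau$-preconditioner for a non-symmetric linear system arising from multi-dimensional Riemann--Liouville fractional diffusion equation, Numer. Algorithms 92 (2023) 795--813.

\bibitem{LLH} X.-L. Lin, C.~Li, S.~Y. Hon, On the GMRES convergence theory of block $\alpha$-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs, arXiv:2612.23872, 2026.

\bibitem{LinXu} Y.~Lin, C.~Xu, Finite difference/spectral approximations for the time-fractional diffusion equation, J. Comput. Phys. 225 (2007) 1533--1552.

\bibitem{MT} M.~M. Meerschaert, C.~Tadjeran, Finite difference approximations for fractional advection-dispersion flow equations, J. Comput. Appl. Math. 172 (2004) 65--77.

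\bibitem{Nep} S.~V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion, Soviet J. Numer. Anal. Math. Modelling 6 (1991) 223--242.

\bibitem{Nev} O.~Nevanlinna, Convergence of Iterations for Linear Equations, Birkh\"auser, 1993.

\bibitem{Pestana} J.~Pestana, Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices, SIAM J. Matrix Anal. Appl. 40 (2019) 870--887.

\bibitem{PW} J.~Pestana, A.~J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, SIAM J. Matrix Anal. Appl. 36 (2015) 273--288.

\bibitem{Pruitt} W.~E. Pruitt, The growth of random walks and L\'evy processes, Ann. Probab. 9 (1981) 948--956.

\bibitem{NF} B.~Sz.-Nagy, C.~Foia\c{s}, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.

\end{thebibliography}
\end{document}
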